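\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\D}{\mathcal D}
\newcommand{\bb}{\mathbf b}
\newcommand\subpar[1]{\medskip\noindent\textbf{#1.} }
\allowdisplaybreaks

\begin{document}
\title{Tight Stability Scores for All Tie-Free Pure Equilibria\\ of GSP under Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stability score of an equilibrium counts the coalitions that can deviate from it. Feldman, Meir and Tennenholtz showed that in a Generalized Second Price (GSP) auction with $s$ slots and with convex click-through rates and valuations, $O(s\sqrt s)$ pairs can deviate from the lowest envy-free equilibrium. We determine the score up to an absolute constant factor for every convex instance, every pure Nash equilibrium without tied bids, and every coalition size $2\le r\le s$. The equilibrium need not be envy-free or efficient. Let $U_i$ be the VCG utility of the bidder with the $i$th highest valuation, and let $\Phi=\sum_{i\le s}\sqrt{U_i/(U_i-U_{i+1})}$. Counting potential coalitions as in the earlier work, we show that $\Theta(\Phi)$ pairs can deviate, and so can a fraction $\Theta(\min\{1,r^2\Phi/s^2\})$ of the coalitions of size $r$. The result persists when convexity holds only up to a constant factor. It improves the $O(s\log s)$ bound for exponentially convex click-through rates to $\Theta(s)$, and it places the threshold coalition size of linear instances at $s^{1/4}$.
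\end{abstract}

\section{Introduction}

How many groups of advertisers can profit from colluding in an ad auction? Feldman, Meir and Tennenholtz~\cite{FMT} proposed this count, the \emph{stability score}, as a way of comparing mechanisms. In the Vickrey--Clarke--Groves (VCG) auction with $s$ slots, any two winners can deviate together. Their main theorem shows that the Generalized Second Price (GSP) auction does much better. If the click-through rates (CTRs) and the valuations are convex, then only $O(s\sqrt s)$ pairs can deviate from the \emph{lower equilibrium} (LE), which has the same outcome as VCG.

This leaves three questions. First, GSP has many equilibria, some of them inefficient, and the seller does not choose among them. Is stability a property of the auction, or only of a selected equilibrium? Second, convex instances have scores as low as $s$ and as high as order $s\sqrt s$. What determines the score of a given instance? Third, how large must a coalition be before it can typically deviate? Even for linear instances, the known bounds only place this size between $s^{1/4}$ and $s^{1/3}$.

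For convex instances and pure equilibria without tied bids, we answer all three questions with one formula.

\subsection{Related work}

\subsubsection*{Measures of coalitional stability}
Aumann's strong equilibrium~\cite{Aumann} requires that no coalition can make all its members better off. Stability scores~\cite{FMT} relax requirements of this kind by counting the coalitions that violate them. A different relaxation, studied by Liu, Farina and Ozdaglar~\cite{LFO}, minimizes the gain available to a coalition.

\subsubsection*{Collusion and equilibria in ad auctions}
The auction model and its envy-free equilibria are due to Varian~\cite{Varian} and to Edelman, Ostrovsky and Schwarz~\cite{EOS}. The closest earlier result is Theorem~7 of~\cite{FMT}, and we know of no later improvement of it. For convex instances it bounds the number of pairs that deviate from LE by $O(s\sqrt s)$ in general, by $O(s\log_\alpha s)$ for $\alpha$-convex CTRs, and by $s$ for $2$-convex valuations. The same paper shows that $s\sqrt s$ is the right order for linear instances, notes that the highest envy-free equilibrium behaves similarly, and bounds the scores of larger coalitions by reducing them to pairs. We take from it the basic pair deviation and the idea of this reduction.

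General Nash equilibria of GSP have been studied for their welfare by Paes Leme and Tardos~\cite{PT} and Caragiannis et al.~\cite{CKK}, and for their revenue by Lucier, Paes Leme and Tardos~\cite{LPT}. Our inequality for misordered bidders, Lemma~\ref{l:basic}(d), is in the spirit of the weak feasibility condition of~\cite{PT}. In computational experiments with discrete bids, Thompson and Leyton-Brown~\cite{TLB} found that few Nash equilibria are envy-free.

\subsection{Our contribution}
Section~\ref{s:prelim} recalls stability scores, and Section~\ref{s:main} contains the results. We define an explicit quantity $\Phi$ that depends only on the CTRs and valuations. Suppose that both are convex, possibly only up to a constant factor. Then every tie-free pure Nash equilibrium has $\Theta(\Phi)$ deviating pairs (Theorem~\ref{t:pairs}). More generally, a fraction $\Theta(\min\{1,r^2\Phi/s^2\})$ of the potential coalitions of size $2\le r\le s$ can deviate (Theorem~\ref{t:all}). In particular, the choice among these equilibria affects the scores by a constant factor at most.

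For LE in convex instances we also find the best leading constant in the $s\sqrt s$ bound, and the exact degree of convexity that confines pair deviations among winners to neighbors (Theorem~\ref{t:LE}).

The analysis in~\cite{FMT} rests on a closed formula for the bids. A general equilibrium has no such formula, and its bidders need not be sorted by valuation. Our main technical steps are a lower bound on equilibrium bids and an $O(\Phi)$ bound on the total displacement of the first $s-1$ bidders from their efficient positions. These steps, and the counting arguments built on them, are in the appendix.

\section{Preliminaries}\label{s:prelim}

\subsubsection*{Deviations and stability scores}
Fix a profile of pure actions in a game. A \emph{deviation} of a coalition $R$ is a joint change of its members' actions after which no member is worse off and some member is better off. There are no transfers. The stability score for size $r$ is the number of coalitions of size $r$ that have a deviation. In ad auctions we follow~\cite{FMT} and count only the \emph{potential} coalitions defined below.

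\subsubsection*{Convexity}
The \emph{gaps} of a decreasing vector $(c_1,\dots,c_{s+1})$ are the differences $c_i-c_{i+1}$ for $1\le i\le s$. For $\beta\ge1$, the vector is \emph{$\beta$-convex} if each gap is at least $\beta$ times the next one. It is \emph{convex} if it is $1$-convex, and \emph{linear} if all gaps are equal. For $\Gamma\ge1$, we call it \emph{$\Gamma$-nearly convex} if each gap is at most $\Gamma$ times every earlier gap. Convexity is the case $\Gamma=1$.

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$. Unless stated otherwise, the constants here and in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\Gamma$. For convex instances they are absolute.

\section{Stability Scores in Ad Auctions}\label{s:main}

\subsection{Ad auctions: model and notation}

There are $s\ge2$ slots with CTRs $x_1>\dots>x_s>0$, and $x_i=0$ for $i>s$. There are $n\ge2s$ bidders with per-click valuations $v_1>\dots>v_n\ge0$. As in~\cite{FMT}, convexity refers to the first $s+1$ entries of each vector, so it includes $x_{s+1}=0$. An instance is convex, linear or $\Gamma$-nearly convex if both vectors are.

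\subpar{VCG and the quantity $\Phi$}
In the truthful outcome of VCG, the bidder with valuation $v_i$ has utility $U_i=\sum_{l=i}^s(v_l-v_{l+1})x_l$. In particular $U_{s+1}=0$. Define
\[
\rho_i=\frac{U_i}{U_i-U_{i+1}},\qquad \Phi=\sum_{i=1}^s\sqrt{\rho_i}.
\]
In a $\Gamma$-nearly convex instance $1\le\rho_i\le\Gamma s$, so $s\le\Phi\lesssim s\sqrt s$.

\subpar{GSP equilibria}
GSP ranks the bidders by their bids, which are arbitrary nonnegative reals. It gives slot $k$ to the $k$th bidder and charges her the next bid per click. Ties are resolved by any fixed rule. A \emph{tie-free equilibrium} is a pure Nash equilibrium $\bb$ with distinct bids $b_1>\dots>b_n$. We allow overbidding, and deviations may create ties.

We name each bidder by her position in $\bb$. Bidder $k$ has valuation $w_k=v_{q(k)}$, where $q$ is a permutation. Her utility is $u_k=(w_k-b_{k+1})x_k$, with $b_{n+1}=0$. The equilibrium conditions give, for $k\le l$,
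\begin{align}
u_k&\ge(w_k-b_{l+1})x_l,\label{e:down}\\
u_l&\ge(w_l-b_k)x_k.\label{e:up}
\end{align}
In particular all utilities are nonnegative. LE is the tie-free equilibrium in which $w_k=v_k$ for all $k$, $u_k=U_k$ for $k\le s$, and the top bidder and the losers bid their valuations.

\begin{lemma}\label{l:basic}
Every tie-free equilibrium has the following properties.
\begin{enumerate}[(a)]
\item For every $m\le s$ there is $l\ge m$ with $l\ne s$ and $w_l\ge v_{m+1}$.
\item $b_s\ge v_{s+1}$, and $b_{l+1}\le v_l$ for all $l\le s$.
\item If $k<s$, then $u_k>0$ and $q(k)\le s$.
\item If $k<s$ and $k<l$, then
\begin{align*}
(w_l-w_k)(x_{k+1}-x_l)&\le(w_k-b_{l+1})x_l-(w_k-b_{k+1})x_{k+1}\\
&\le\min\{(w_k-b_{k+1})(x_k-x_{k+1}),\ (w_k-b_{l+1})x_l\}.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At least two of the $m+1$ highest valuations are in positions $\ge m$.

(b) Some loser has valuation at least $v_{s+1}$. Apply \eqref{e:up} to her with $k=s$. For the second claim, each of the first $l$ bidders has $w_k\ge b_{k+1}\ge b_{l+1}$.

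(c) By \eqref{e:down}, $u_k\ge(w_k-b_{k+2})x_{k+1}>0$. Hence $w_k>b_{k+1}\ge b_s\ge v_{s+1}$.

(d) The first inequality is a rearrangement of $u_l\ge(w_l-b_{k+1})x_{k+1}$. The second follows from \eqref{e:down} and from $w_k\ge b_{k+1}$.
\end{proof}

\subpar{Potential coalitions}
A potential coalition of size $r\le s$ consists of $m$ winners, where $1\le m\le r$, together with the first $r-m$ losers. There are $M_r=\sum_{m=1}^r\binom sm$ of them. We write $\D_r(\bb)$ for the number that have a deviation from $\bb$ in GSP. In VCG all $M_r$ have a deviation when $r\ge2$~\cite[Proposition~4]{FMT}.

\subsection{Deviations in GSP}

\subsubsection*{Pair deviations: characterization}
Fix a tie-free equilibrium. We give a sufficient condition and a necessary condition for a deviation. Both are stated in terms of pairs, and both apply to coalitions of any size.

Call a pair $k<j\le s$ \emph{profitable} if $(w_k-b_{j+1})x_{j-1}>u_k$. Neighbors $(k,k+1)$ with $k<s$ are always profitable.

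\begin{lemma}\label{l:suff}
Every coalition that contains a profitable pair has a deviation.
\end{lemma}
\begin{proof}
We use the deviation of~\cite{FMT}. For a small $\epsilon>0$, let $j$ bid $b_{j+1}+\epsilon$ and let $k$ bid $b_{j+1}+2\epsilon$. Then $k$ gets slot $j-1$ and gains. Every other winner gets a weakly better slot at a weakly lower price, and the losers are unaffected.
\end{proof}

For $k\le s-2$, let $J(k)$ be the largest $j\in\{k+1,\dots,s-1\}$ such that $(w_k-b_{j+1})x_{j-1}\ge u_k$. It exists because $j=k+1$ qualifies. Call a pair $(k,j)$ \emph{close} if $k<j\le J(k)$. Let $Z$ be the set of winners $k$ with $u_k=(w_k-b_{s+1})x_s$. Note that $s\in Z$.

\begin{lemma}\label{l:nec}
If $R\subseteq\{1,\dots,s\}\setminus Z$ has a deviation, then $R$ contains a close pair.
\end{lemma}
\begin{proof}
Fix a deviation. Bidders keep their original names, while ``above'' and ``below'' refer to the new ranking.

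All members have positive utility, so they remain winners. Non-members keep their relative order. Hence the set of winners is unchanged, and the price of slot $s$ is still $b_{s+1}$. A member in that slot would be worse off, by \eqref{e:down} and because $R\cap Z=\emptyset$. So bidder $s$ keeps slot $s$. For $k\in R$, let $f(k)\le s$ be the first non-member below $k$. The new price of $k$ is at least $b_{f(k)}$.

Suppose that $R$ contains no close pair. Write $k^+$ for the smallest member larger than $k$, if there is one. Say that $k$ \emph{falls} if $k^+$ exists and $f(k)>k^+$. We use the following observation.
\begin{quote}
$(*)$ Let $k\in R$. If a bidder $i<f(k)$ is below $k$, then $i$ is a member who falls, or $i$ is the largest member smaller than $f(k)$.
\end{quote}
Indeed, all non-members smaller than $f(k)$ are above $k$. If a member $i$ does not fall and $i^+<f(k)$, then $f(i)<i^+<f(k)$, so $i$ is above $k$ as well.

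First suppose that some member falls. Let $k$ be the lowest such member in the new ranking, and put $f=f(k)$. By $(*)$, at most one of the $f-2$ other bidders smaller than $f$ is below $k$. So her new position is at least $f-2$, and $0<u_k\le(w_k-b_f)x_{f-2}$. This gives $J(k)\ge f-1\ge k^+$, a contradiction. Hence nobody falls.

Consider a member $k$ with $f=f(k)>k$. She is the largest member smaller than $f$, so by $(*)$ all other bidders smaller than $f$ are above her. Her new utility is therefore at most $(w_k-b_f)x_{f-1}$, which is at most $u_k$ by \eqref{e:down}. So she does not gain. Since she does not lose either, her position is exactly $f-1$, and no bidder larger than $f$ is above her.

Now consider a member $k$ with $f=f(k)<k$. Suppose that some $i<f$ is below $k$. Then $i$ is a member and $i<f\le f(i)<i^+\le k$. This contradicts the previous paragraph applied to $i$. Hence the position of $k$ is at least $f$. Her new utility is at most $(w_k-b_f)x_f$, which is at most $u_k$ by \eqref{e:up}.

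Thus no member gains, a contradiction.
\end{proof}

\subsubsection*{Pair deviations: quantification}
Under near convexity the two conditions give counts of the same order. The following proposition is proved in the appendix.

\begin{proposition}\label{p:count}
In every tie-free equilibrium of a $\Gamma$-nearly convex instance:
\begin{enumerate}[(a)]
\item $|Z|\lesssim1$;
\item the number of close pairs is $\lesssim\Phi$;
\item the number of profitable pairs $(k,j)$ with $j-k\le\sqrt s$ is $\gtrsim\Phi$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{t:pairs}
Suppose that the CTRs and the valuations are $\Gamma$-nearly convex. Then every tie-free equilibrium $\bb$ of GSP satisfies
\[
\D_2(\bb)=\Theta\left(\sum_{i=1}^s\sqrt{\frac{U_i}{U_i-U_{i+1}}}\right).
\]
In particular, $\D_2(\bb)=O(s\sqrt s)$.
\end{theorem}
\begin{proof}
Lemma~\ref{l:suff} and Proposition~\ref{p:count}(c) give the lower bound. By Lemma~\ref{l:nec}, a potential pair with a deviation is close or meets $Z\cup\{s+1\}$. By Proposition~\ref{p:count}(a,b), there are $O(\Phi+s)=O(\Phi)$ such pairs.
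\end{proof}

Table~\ref{tab} compares our bounds with the earlier ones in several special cases.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
& LE, from \cite{FMT} & Every tie-free equilibrium\\
\hline
$\D_2$, any convex instance & $O(s\sqrt s)$ & $\Theta(\Phi)$\\
$\D_2$, $\alpha$-convex CTRs, fixed $\alpha>1$ & $O(s\log s)$ & $\Theta(s)$\\
$\D_2$, $\beta$-convex valuations, fixed $1<\beta<2$ & $O(s\sqrt s)$ & $\Theta(s)$\\
$\D_r/M_r$, any convex instance & $O(r^2/\sqrt s)$ & $\Theta(\min\{1,r^2\Phi/s^2\})$\\
Threshold size, linear instances & between $s^{1/4}$ and $s^{1/3}$ & $s^{1/4}$\\
\hline
\end{tabular}
\caption{Stability scores of GSP. Both vectors are convex in every row.}\label{tab}
\end{table}

For $\alpha,\beta\ge1$, a \emph{geometric instance} has $x_i-x_{i+1}=\alpha^{-i}$ for $i\le s$ and $v_i-v_{i+1}=\beta^{-i}$ for $i<n$.

\begin{corollary}\label{c:exp}
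Suppose that the CTRs are $\alpha$-convex and the valuations are $\beta$-convex, with $\alpha,\beta\ge1$. Let $H=\min\{s,\alpha\beta/(\alpha\beta-1)\}$, where $H=s$ if $\alpha\beta=1$. Then every tie-free equilibrium has $\D_2(\bb)=O(s\sqrt H)$. In a geometric instance, every tie-free equilibrium has $\D_2(\bb)=\Theta(s\sqrt H)$. The constants are absolute.
\end{corollary}
\begin{proof}
Summing gaps gives $x_i\ge\alpha x_{i+1}$. Hence $\rho_i\le\sum_{l=0}^{s-i}(\alpha\beta)^{-l}\le H$.

In a geometric instance, let $i\le s/2$ and $0\le l\le(H-1)/4$. Then $\alpha^lx_{i+l}$ is the sum of the largest $s-i+1-l$ of the $s-i+1$ gaps that add up to $x_i$, so it is at least $x_i/2$. Also $(\alpha\beta)^l\le e^{(\alpha\beta-1)l}\le e^{1/4}$. Thus $\rho_i=\sum_l\beta^{-l}x_{i+l}/x_i\gtrsim H$. Both claims now follow from Theorem~\ref{t:pairs}.
\end{proof}

The appendix of~\cite{FMT} argues that $O(s\log_\alpha s)$ is tight for linear valuations. With convexity imposed on all $s+1$ entries, Corollary~\ref{c:exp} shows that it is not. The argument there treats a CTR-weighted average of valuations as an unweighted one.

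For LE we can be more precise.

\begin{theorem}\label{t:LE}
Suppose that the CTRs are $\alpha$-convex and the valuations are $\beta$-convex, with $\alpha,\beta\ge1$.
\begin{enumerate}[(A)]
\item $\D_2(LE)\le\frac23s\sqrt s+O(s)$, with equality for linear instances.
\item If $\beta(\alpha\beta-1)\ge1$, then the only pairs of winners that can deviate from LE are neighbors. If also $v_{s+1}-v_{s+2}\le v_s-v_{s+1}$, then $\D_2(LE)=s$.
\item If $\beta(\alpha\beta-1)<1$, then geometric instances have $\D_2(LE)\ge2s-C$, where $C$ depends only on $\alpha$ and $\beta$.
\end{enumerate}
\end{theorem}
For convex CTRs, the requirement $\beta\ge2$ of~\cite{FMT} can therefore be lowered to $\beta\ge(1+\sqrt5)/2$, and no further.
\begin{proof}
We use the characterization in~\cite[Section~4.3]{FMT}: a pair $k<j\le s+1$ has a deviation from LE if and only if $(v_k-b_{j+1})x_{j-1}>U_k$. Write $g_i=v_i-v_{i+1}$ and $d_i=x_i-x_{i+1}$. Since $(v_j-b_{j+1})x_j=U_j$, the condition rearranges to
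\begin{equation}\label{e:LE}
\sum_{i=k}^{j-2}g_i(x_i-x_{j-1})<d_{j-1}(v_j-b_{j+1}).
\end{equation}
The right side is $d_{j-1}g_j\rho_j$ for $j\le s$, and $d_sg_{s+1}$ for $j=s+1$.

(A) At most $s$ pairs have $j=s+1$. Let $j\le s$ and $h=j-k-1$. The left side of \eqref{e:LE} is at least $d_{j-1}g_jh(h+1)/2$. Convexity gives $x_{j+l}\le x_j(1-\frac{l}{s+1-j})$ for $0\le l\le s-j$, so $\rho_j\le(s-j+2)/2$. A deviation therefore requires $h(h+1)<s-j+2$. For linear instances both estimates are equalities, so this condition is also sufficient. It holds for $\min\{j-1,\sqrt{s-j}+O(1)\}$ values of $k$. The sum over $j$ is $\frac23s\sqrt s+O(s)$.

(B) For $k\le j-2$, the left side of \eqref{e:LE} is at least $g_{j-2}d_{j-2}$. If $j\le s$, this is at least $\alpha\beta^2d_{j-1}g_j$, while $\rho_j\le\alpha\beta/(\alpha\beta-1)\le\alpha\beta^2$. If $j=s+1$, it is at least $d_sg_s$, and the additional hypothesis says that $g_s\ge g_{s+1}$. So \eqref{e:LE} fails in both cases. It holds for the $s$ pairs of neighbors.

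(C) In a geometric instance, the pair $(j-2,j)$ with $j\le s$ deviates if and only if $\rho_j>\alpha\beta^2$. Here $\rho_j$ depends only on $s-j$. As $s-j\to\infty$, it tends to $\sum_{l\ge0}(\alpha\beta)^{-l}$, which exceeds $\alpha\beta^2$. So all but boundedly many of these pairs deviate, in addition to the neighbors.
\end{proof}

Some hypothesis on $v_{s+2}$ is needed for the exact count in (B). Adding a large constant to $v_1,\dots,v_{s+1}$ preserves convexity, and makes \eqref{e:LE} hold for every pair $(k,s+1)$.

\subsubsection*{Deviations of more than two agents}

\begin{theorem}\label{t:all}
Suppose that the CTRs and the valuations are $\Gamma$-nearly convex. For every tie-free equilibrium $\bb$ and every $2\le r\le s$,
\[
\D_r(\bb)=\Theta\left(M_r\cdot\min\left\{1,\frac{r^2\Phi}{s^2}\right\}\right).
\]
Moreover, for fixed $\Gamma$, we have $\D_r(\bb)/M_r\to1$ whenever $r^2\Phi/s^2\to\infty$.
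\end{theorem}
\begin{proof}
For $2\le m\le s$ we have
\begin{equation}\label{e:M}
M_{m-1}\le\frac{2m}{s}M_m.
\end{equation}
This is trivial if $m>s/2$. Otherwise it follows by summing $\binom s{i-1}=\frac{i}{s-i+1}\binom si$ over $2\le i\le m$.

\emph{Upper bound.} Exactly $M_{r-1}$ potential coalitions contain a loser. By Lemma~\ref{l:nec}, every other one that has a deviation meets $Z$ or contains a close pair. A uniformly random set of $r$ winners contains a given winner with probability $r/s$, and a given pair with probability at most $r^2/s^2$. By Proposition~\ref{p:count} and \eqref{e:M}, $\D_r(\bb)/M_r\lesssim r/s+r^2\Phi/s^2$. The second term dominates, since $\Phi\ge s$.

\emph{Lower bound.} We use the second moment method~\cite{AS}. Form a graph on the winners whose edges are the profitable pairs with $j-k\le\sqrt s$. It has $\gtrsim\Phi$ edges, and at least $s-1\ge s/2$. Each edge meets at most $4\sqrt s$ others.

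Let $X$ count the edges inside a uniformly random set of $m\ge2$ winners, and let $\mu=\mathbb EX$. A given edge lies in the set with probability $\pi\ge m^2/(2s^2)$. Hence $\mu\gtrsim m^2\Phi/s^2$ and $\mu\ge m^2/(4s)$. Two adjacent edges both lie in the set with probability at most $\pi m/s$, and two disjoint edges with probability at most $\pi^2$. Thus $\mathbb EX^2\le\mu(1+4m/\sqrt s+\mu)$, and
\begin{equation}\label{e:second}
\Pr[X>0]\ge\frac{\mu^2}{\mathbb EX^2}\ge\frac{\mu}{1+8\sqrt\mu+\mu}\gtrsim\min\{1,\mu\}.
\end{equation}
By Lemma~\ref{l:suff}, at least this fraction of the potential coalitions with $m$ winners can deviate.

For $s<8$, the bound follows from $\D_r(\bb)\ge1$. For $s\ge8$, put $m_0=\min\{r,\lfloor s/4\rfloor\}\ge\max\{2,r/8\}$. By \eqref{e:M}, $M_{m_0-1}\le M_r/2$. So at least half of the potential coalitions have $m\ge m_0$ winners, and \eqref{e:second} gives the bound.

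Finally, if $r^2\Phi/s^2\to\infty$, then $r\to\infty$. Apply \eqref{e:M} for each $m$ with $r/8<m\le r/4$. This shows that all but $o(M_r)$ potential coalitions have more than $r/8$ winners. For these, $\mu\to\infty$ and the probability in \eqref{e:second} tends to $1$.
\end{proof}

The threshold coalition size is therefore $s/\sqrt\Phi$. For linear instances $\Phi\asymp s\sqrt s$, and the threshold is $s^{1/4}$. This closes the gap left by~\cite[Proposition~10]{FMT}. In the setting of Corollary~\ref{c:exp} with fixed $\alpha\beta>1$, the threshold is $s^{1/2}$.

\section{Discussion and future work}

\subpar{Equilibrium selection}
In convex instances, the advantage of GSP over VCG against small coalitions does not depend on envy-freeness or efficiency. It holds at every tie-free pure equilibrium, and its order can be computed from the VCG utilities. We have not optimized the constant factor that separates the most and least stable of these equilibria.

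\subpar{Beyond the present assumptions}
We do not treat mixed equilibria or equilibria with tied bids. Our proofs also use the fact that the last gap, from $x_s$ to $0$, takes part in the convexity condition. If it is much larger than an earlier gap, then $\Gamma$ is large and our constants deteriorate. We leave the optimal dependence on $\Gamma$ open.

\appendix
\section{Appendix: Proofs of Section~\ref{s:main}}

It remains to prove Proposition~\ref{p:count}. Fix a $\Gamma$-nearly convex instance and a tie-free equilibrium. For $i\le s$, define
\[
g_i=\max_{i\le l\le s}(v_l-v_{l+1}),\qquad d_i=\max_{i\le l\le s}(x_l-x_{l+1}),\qquad a_i=g_ix_i.
\]
These three sequences are nonincreasing. We use the following bounds without further mention:
\[
g_i/\Gamma\le v_i-v_{i+1}\le g_i,\qquad d_i/\Gamma\le x_i-x_{i+1}\le d_i,\qquad \rho_i\asymp\sum_{l=i}^sa_l/a_i.
\]

\subsection{Decomposing the instance}

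Partition $\{1,\dots,s\}$ into consecutive \emph{blocks} $B_1,\dots,B_T$. Each block starts at the first unused index $y$ and contains all $i\ge y$ with $a_i>a_y/2$. Within a block, each of $g$ and $x$ varies by a factor less than $2$. Let $L_t=|B_t|$, and let $t(i)$ be the number of the block that contains $i$. In the same way, with $d$ in place of $a$, partition each block $B_t$ into $N_t$ \emph{pieces}. Within a piece, $d$ also varies by a factor less than $2$.

We smooth the block lengths with a frequency envelope, a device from harmonic analysis~\cite{Tao}. Put
\[
\gamma=2^{1/20},\qquad \nu_t=\max_{t'}L_{t'}\gamma^{-|t-t'|},\qquad \nu(i)=\nu_{t(i)}.
\]
Then $\nu_t\ge L_t\ge1$ and $\nu_{t'}\le\gamma^{|t-t'|}\nu_t$. For $i\le j\le s$ and $\Delta=t(j)-t(i)$, we have
\begin{equation}\label{e:blocks}
a_j\le2^{1-\Delta}a_i,\qquad \nu(j)\le\gamma^\Delta\nu(i),\qquad j-i+1\lesssim\gamma^\Delta\nu(i),\qquad \sum_{l=i}^sa_l\lesssim\nu(i)a_i.
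\end{equation}
The first bound holds because $a$ at least halves from the start of one block to the start of the next. The last two follow by summing geometric series over the blocks.

Call block $t$ a \emph{peak} if $\nu_t=L_t$.

\begin{lemma}\label{l:phi}
$\Phi\asymp\sum_t\nu_t^{3/2}\asymp\sum_{t\text{ peak}}L_t^{3/2}$.
\end{lemma}
\begin{proof}
By \eqref{e:blocks}, $\rho_i\lesssim\nu(i)$. So $\Phi\lesssim\sum_tL_t\sqrt{\nu_t}\le\sum_t\nu_t^{3/2}$.

If $t'$ attains the maximum that defines $\nu_t$, then $\nu_{t'}\le\gamma^{|t-t'|}\nu_t=L_{t'}$, so $t'$ is a peak. Hence
\[
\sum_t\nu_t^{3/2}\le\sum_{t'\text{ peak}}L_{t'}^{3/2}\sum_t\gamma^{-3|t-t'|/2}\lesssim\sum_{t'\text{ peak}}L_{t'}^{3/2}.
\]
Finally, if $i$ is the $h$th index from the end of its block, then $\rho_i\gtrsim h$. So each block contributes $\gtrsim L_t^{3/2}$ to $\Phi$.
\end{proof}

The next lemma shows that the CTR gaps cannot often drop much faster than the CTRs. For $k<s$, let $\kappa_k=\max\{1,\min\{d_k,x_{k+1}\}/d_{k+1}\}$.

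\begin{lemma}\label{l:kinks}
$\sum_{k<s}\kappa_k\lesssim s$ and $\sum_t2^{N_t}\lesssim s$.
\end{lemma}
\begin{proof}
Let $\tilde x_i=d_i+\dots+d_s$, so that $x_i\le\tilde x_i\le\Gamma x_i$. Let $\sigma_i=\tilde x_i/d_i\ge1$. Then $\sigma_i\le1+\sigma_{i+1}$ and $\sigma_s=1\le\sigma_1$. The total increase of $\sigma$ is therefore at most its total decrease, which is less than $s$. That is, the numbers $\eta_i=\max\{0,\sigma_{i+1}-\sigma_i\}$ sum to less than $s$. Also $\sigma_j/\sigma_i\le1+\sum_{l=i}^{j-1}\eta_l$ for $i\le j$.

The first claim follows from
\[
1+\eta_k\ge\frac{\sigma_{k+1}}{\sigma_k}=\frac{d_k\tilde x_{k+1}}{(d_k+\tilde x_{k+1})d_{k+1}}\ge\frac{\min\{d_k,x_{k+1}\}}{2d_{k+1}}.
\]
For the second, a block $B_t=\{y,\dots,z\}$ satisfies
\[
2^{N_t-1}\le\frac{d_y}{d_z}=\frac{\tilde x_y}{\tilde x_z}\cdot\frac{\sigma_z}{\sigma_y}\le2\Gamma\Bigl(1+\sum_{l=y}^{z-1}\eta_l\Bigr).
\]
Sum this over the $T\le s$ blocks.
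\end{proof}

\subsection{Bounding bids and displacements}

\begin{lemma}\label{l:price}
Let $j\le s$. Then
\begin{enumerate}[(a)]
\item $v_j-b_j\lesssim\nu(j)g_j$;
\item $(v_j-b_{l+1})x_l\lesssim\nu(j)a_j$ for every $l\ge j$ with $l\ne s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y\ge0$ be the least number such that $v_j-b_j\le Y\nu(j)g_j$ for all $j\le s$. For $j\le l<s$, \eqref{e:blocks} gives
\begin{align}
(v_j-b_{l+1})x_l&=(v_j-v_{l+1})x_l+(v_{l+1}-b_{l+1})x_l\le\sum_{i=j}^la_i+Y\gamma\nu(l)a_l\notag\\
&\le\bigl(C+2\gamma Y(\gamma/2)^{t(l)-t(j)}\bigr)\nu(j)a_j,\label{e:boot}
\end{align}
where $C$ is absolute. For $l>s$ the left side is zero. Both claims therefore follow once we show that $Y\lesssim1$.

Fix $j\le s$. If $t(j)+3>T$, then Lemma~\ref{l:basic}(b) and \eqref{e:blocks} give
\[
v_j-b_j\le v_j-v_{s+1}\le(s+1-j)g_j\lesssim\nu(j)g_j.
\]
Otherwise let $m$ be the first index of block $t(j)+3$, and take $l$ from Lemma~\ref{l:basic}(a). By \eqref{e:up}, $(w_l-b_j)x_j\le(w_l-b_{l+1})x_l$. Since $x_j\ge x_l$, this remains true when $w_l$ is lowered to $v_{m+1}$. Using \eqref{e:boot} and $2\gamma(\gamma/2)^3\le1/2$, we obtain
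\[
(v_{m+1}-b_j)x_j\le(v_j-b_{l+1})x_l\le(C+Y/2)\nu(j)g_jx_j.
\]
Also $v_j-v_{m+1}\le(m+1-j)g_j\lesssim\nu(j)g_j$.

In both cases $v_j-b_j\le(C'+Y/2)\nu(j)g_j$ for an absolute constant $C'$. Hence $Y\le2C'$.
\end{proof}

For $k<s$, let $\delta_k=|q(k)-k|$ be the displacement of bidder $k$.

\begin{lemma}\label{l:disp}
$\sum_{k<s}\delta_k\lesssim\Phi$.
\end{lemma}
\begin{proof}
Since $q$ is injective, $\sum_{k<s}(q(k)-k)\ge0$. It therefore suffices to sum over those $k$ with $q(k)>k$. Fix such a $k$ and write $q=q(k)$. By Lemma~\ref{l:basic}(c), $q\le s$.

For $k<m\le q-2$, put $A_m=(v_{m+1}-v_q)(x_{k+1}-x_m)$. We claim that
\begin{align}
A_m&\lesssim\nu(i)g_id_k\quad\text{for every }k<i\le q,\label{e:I}\\
A_m&\lesssim\nu(q)g_qx_m.\label{e:II}
\end{align}
Take $l\ge m$ from Lemma~\ref{l:basic}(a). By Lemma~\ref{l:basic}(d), $A_m$ is at most both $(v_q-b_{k+1})d_k$ and $(v_q-b_{l+1})x_l$. Since $v_q-b_{k+1}\le v_i-b_i$, Lemma~\ref{l:price}(a) gives \eqref{e:I}. If $l<q$, then $v_q-b_{l+1}\le v_q-b_q$, and \eqref{e:II} follows from Lemma~\ref{l:price}(a). If $l\ge q$, it follows from Lemma~\ref{l:price}(b).

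\emph{Step 1: the displacement crosses few blocks.} Let $\Delta=t(q)-t(k)$ and $\theta_k=\gamma^\Delta\nu(k)$. By \eqref{e:blocks}, $\delta_k\lesssim\theta_k$ and $\nu(q)\le\theta_k$. We show that
\begin{equation}\label{e:cross}
2^{\Delta/2}\lesssim\nu(q)\kappa_k.
\end{equation}
This is trivial if $\Delta<10$. Otherwise $q\ge k+10$ and $t(q-2)-t(k+3)\ge\Delta-5$, so $a_{k+3}\ge2^{\Delta-6}a_{q-2}$. Hence one of the following holds.
\begin{itemize}
\item $x_{k+3}\ge2^{\Delta/2-3}x_{q-2}$. Then $A_{q-2}\gtrsim2^{\Delta/2}g_qx_{q-2}$, and \eqref{e:II} gives \eqref{e:cross}.
\item $g_{k+3}\ge2^{\Delta/2-3}g_{q-2}$. Then $A_{k+2}\gtrsim g_{k+3}d_{k+1}\gtrsim2^{\Delta/2}g_qd_{k+1}$. By \eqref{e:I} with $i=q$ and by \eqref{e:II}, $A_{k+2}\lesssim\nu(q)g_q\min\{d_k,x_{k+1}\}$. Again \eqref{e:cross} follows.
\end{itemize}
Since $2^{\Delta/2}=\gamma^{10\Delta}$, we get $\gamma^{9\Delta}\lesssim\nu(k)\kappa_k$, and so
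\begin{equation}\label{e:theta}
\theta_k\lesssim\nu(k)^{10/9}\kappa_k^{1/9}.
\end{equation}

\emph{Step 2: large displacements start near the end of a piece.} Let $e_k\ge1$ be the number of indices $\ge k$ in the piece of $k$. We show that
\begin{equation}\label{e:delta}
\delta_k\lesssim\sqrt{\nu(k)}+\theta_k/e_k.
\end{equation}
If $\min\{\delta_k,e_k\}<9$, this follows from $\nu(k)\ge1$ and $\delta_k\lesssim\theta_k$. Otherwise put $h=\lfloor\min\{\delta_k,e_k\}/3\rfloor\ge3$ and $m=k+h\le q-2$. Then $x_{k+1}-x_m\gtrsim hd_k$. Moreover, $v_{m+1}-v_q$ is the sum of the $\delta_k-h-1\gtrsim\delta_k$ gaps with indices $m+1,\dots,q-1$.

If $\delta_k\le e_k$, these indices lie in the piece of $k$, so each gap is $\gtrsim g_{k+1}$. Then \eqref{e:I} with $i=k+1$ gives $\delta_k^2\lesssim\nu(k)$. If $\delta_k>e_k$, we use only that each gap is $\gtrsim g_q$. Then \eqref{e:I} with $i=q$ gives $\delta_ke_k\lesssim\nu(q)\le\theta_k$. This proves \eqref{e:delta}.

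\emph{Step 3: summation.} By Lemma~\ref{l:phi}, $\sum_k\sqrt{\nu(k)}\le\sum_t\nu_t^{3/2}\lesssim\Phi$. By \eqref{e:theta} and Young's inequality with exponents $9$ and $9/8$,
\[
\theta_k/e_k\lesssim\kappa_k+\nu(k)^{5/4}e_k^{-9/8}.
\]
The sum of $e_k^{-9/8}$ over a piece is bounded. Young's inequality with exponents $6$ and $6/5$, together with Lemmas~\ref{l:phi} and~\ref{l:kinks}, now gives
\[
\sum_k\theta_k/e_k\lesssim s+\sum_tN_t\nu_t^{5/4}\le s+\sum_tN_t^6+\sum_t\nu_t^{3/2}\lesssim\Phi.\qedhere
\]
\end{proof}

\subsection{Counting pair deviations}

\begin{proof}[Proof of Proposition~\ref{p:count}(a)]
Let $m$ be the bidder with the lowest valuation among $1,\dots,s-1$. For $k<m$, two applications of \eqref{e:down} give
\[
u_k\ge(w_k-w_m)x_m+u_m>(w_k-w_m)x_s+(w_m-b_{s+1})x_s=(w_k-b_{s+1})x_s.
\]
So $Z\subseteq\{m,\dots,s\}$, and we may assume that $m<s-1$.

By Lemma~\ref{l:basic}(c), $q=q(m)$ is $s-1$ or $s$. Thus $w_{s-1}-w_m\ge v_{q-1}-v_q\gtrsim g_q$, and $w_m-b_s\le v_q-v_{s+1}\le2g_q$. Lemma~\ref{l:basic}(d) for the pair $(m,s-1)$ gives
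\[
x_{m+1}-x_{s-1}\lesssim x_{s-1}\le2d_{s-1}.
\]
The left side is at least $(s-2-m)d_{s-1}/\Gamma$. Hence $s-m\lesssim1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:count}(b)]
For $k\le s-2$, let $p_k=\lfloor(J(k)-k)/8\rfloor$. There are at most $8s+8\sum_kp_k$ close pairs, so it suffices to show that $\sum_kp_k\lesssim\Phi$. For $p_k\ge1$, put $I_k=\{k+3p_k,\dots,k+4p_k-1\}$. We divide these $k$ into three classes.

\emph{Class 1: $\delta_k\ge p_k$.} This class contributes $\lesssim\Phi$ by Lemma~\ref{l:disp}.

\emph{Class 2: $\delta_m\ge p_k$ for all $m\in I_k$.} The contribution is the number of pairs $(k,m)$ with $k$ in the class and $m\in I_k$. Each such pair has $0<m-k<4p_k\le4\delta_m$. So there are at most $4\sum_m\delta_m\lesssim\Phi$ of them.

\emph{Class 3: all remaining $k$.} Write $p=p_k$ and $j=J(k)$. We have $\delta_k<p$, and $\delta_m<p$ for some $m\in I_k$. Hence $w_k\ge v_{k+p}$ and $w_m\le v_{k+2p}$. The definition of $J(k)$ and two applications of \eqref{e:down} give
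\[
(w_k-b_{j+1})x_{j-1}\ge u_k\ge(w_k-w_m)x_m+u_m\ge(w_k-w_m)x_m+(w_m-b_{j+1})x_j.
\]
Rearranging,
\[
(w_k-w_m)(x_m-x_{j-1})\le(w_m-b_{j+1})(x_{j-1}-x_j).
\]
Since $j-1-m\ge4p$, the left side is $\gtrsim p^2g_{k+2p}d_{j-1}$. Since $j+1\le s$, Lemma~\ref{l:price}(a) gives
\[
w_m-b_{j+1}\le(v_{k+2p}-v_{j+1})+(v_{j+1}-b_{j+1})\lesssim(p+\nu(j))g_{k+2p}.
\]
Thus $p^2\lesssim p+\nu(j)$, and so $j-k\lesssim p\lesssim\sqrt{\nu(j)}$.

It follows that at most $L_t+O(\sqrt{\nu_t})\lesssim\nu_t$ members of this class have $J(k)\in B_t$, and each of them has $p_k\lesssim\sqrt{\nu_t}$. The class contributes $\lesssim\sum_t\nu_t^{3/2}\lesssim\Phi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:count}(c)]
Let $E$ be the number of profitable pairs with $j-k\le\sqrt s$. The neighbors give $E\ge s/2$.

By Lemmas~\ref{l:phi} and~\ref{l:disp}, there is a constant $K$, depending only on $\Gamma$, such that $\sum_{k<s}\delta_k\le\frac K2\sum_{t\text{ peak}}L_t^{3/2}$. Let $L^*$ be a constant that is sufficiently large in terms of $K$ and $\Gamma$. Call a peak $t$ \emph{good} if
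\[
\sum_{k\in B_t,\,k<s}\delta_k\le KL_t^{3/2},\qquad N_t\le\sqrt{L_t},\qquad L_t\ge L^*.
\]
Peaks that violate the first condition account for at most half of $\sum_{t\text{ peak}}L_t^{3/2}$. Those that violate the second account for at most $\sum_tN_t^3\lesssim s$, by Lemma~\ref{l:kinks}. Those that violate the third account for at most $s\sqrt{L^*}$. Hence
\[
\Phi\lesssim s+\sum_{t\text{ good}}L_t^{3/2}.
\]
It suffices to show that a good block $\{y,\dots,z\}$ of length $L$ contains $\gtrsim L^{3/2}$ of the pairs counted by $E$. Put $g=g_y$.

\emph{Typical bidders.} Call $k$ \emph{typical} if $y+L/4\le k\le y+L/2$ and $\delta_k\le10K\sqrt L$. There are at least $L/4-1-L/10\ge L/8$ typical bidders. Since $L$ is large, a typical $k$ has $y\le q(k)\le y+3L/4$. Therefore $|w_k-v_k|\lesssim g\sqrt L$ and $w_k-v_z\gtrsim gL$. We claim that
\begin{equation}\label{e:margin}
w_k-b_{k+1}\asymp gL.
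\end{equation}
For the lower bound, \eqref{e:down} and Lemma~\ref{l:basic}(b) give $(w_k-b_{k+1})x_k\ge(w_k-v_z)x_z$, and $x_z\ge x_k/2$. For the upper bound, write
\[
w_k-b_{k+1}\le|w_k-v_k|+g+(v_{k+1}-b_{k+1}),
\]
and apply Lemma~\ref{l:price}(a). Here $\nu(k+1)=L$ because the block is a peak.

\emph{Windows.} Cut the pieces of the block into intervals of at most $\sqrt L$ indices, called \emph{windows}. Since there are at most $\sqrt L$ pieces, $O(\sqrt L)$ windows suffice. Fix a window with first index $i$. Put $d=d_i$ and $F(k)=(v_i-b_{k+1})x_k$. Each typical $k$ in the window has $|w_k-v_i|\lesssim g\sqrt L$.

For typical $k<j$ in the window, the loss that $k$ incurs by moving alone to slot $j$ is
\begin{equation}\label{e:loss}
\lambda(k,j)=u_k-(w_k-b_{j+1})x_j=F(k)-F(j)+(w_k-v_i)(x_k-x_j).
\end{equation}
The last term has absolute value $\lesssim(j-k)gd\sqrt L\le gdL$. By \eqref{e:down}, the first inequality of Lemma~\ref{l:basic}(d), and \eqref{e:margin},
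\[
0\le\lambda(k,j)\le(w_k-b_{k+1})(x_k-x_{k+1})+(w_k-w_j)(x_{k+1}-x_j)\lesssim gdL.
\]
So the values of $F$ at the typical bidders of the window lie in an interval of length $O(gdL)$.

The pair $(k,j)$ is profitable exactly when $\lambda(k,j)<(w_k-b_{j+1})(x_{j-1}-x_j)$. By \eqref{e:margin}, and because the window lies in one piece, the right side is at least $cgdL$ for a constant $c>0$.

\emph{Pigeonholing.} For any $\epsilon\in(0,1)$, we can split the typical bidders of the window into $O(\epsilon^{-2})$ groups such that, within a group,
\[
|F(k)-F(j)|\le\epsilon gdL\qquad\text{and}\qquad|j-k|\le\epsilon\sqrt L.
\]
By \eqref{e:loss}, $\lambda(k,j)\lesssim\epsilon gdL$ within a group. Fix $\epsilon$, depending only on $\Gamma$, so small that this is less than $cgdL$. Then any two bidders in the same group form a pair counted by $E$.

Over all windows, at least $L/8$ typical bidders are split into $G=O(\sqrt L)$ groups. By the Cauchy--Schwarz inequality, the number of pairs within groups is at least $(L/8)^2/(2G)-L/2$. This is $\gtrsim L^{3/2}$ because $L\ge L^*$.
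\end{proof}

\end{document}
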